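# The mixture problem for exponential models on von Neumann algebras

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mixtures in exponential models of faithful normal states on a von Neumann algebra. A maximal exponential model, defined through relative entropy, is convex if and only if it contains a tracial state. If the algebra is not finite, every nonempty convex family which is stable under bounded perturbations contains two states with infinite relative entropy. We identify the convex models generated by exponential connection on type III₁ factors with separable predual, and for density operators having a trace class power of exponent less than one. Finally, two positive densities have finite divergences in both directions exactly when they are restrictions of exponentially connected states on a larger algebra.

## 1. Introduction

Nonparametric Information Geometry began with Pistone and Sempi [15], who made the set of positive densities into a Banach manifold modelled on an exponential Orlicz space. Its components are the maximal exponential models $\mathcal E(p)$. Continuing the work of Cena and Pistone [3], Santacroce, Siri and Trivellato [16] characterized $q\in\mathcal E(p)$ by the equality of two Orlicz spaces, and also by the conditions $q/p\in L^{1+\varepsilon}(p)$ and $p/q\in L^{1+\varepsilon}(q)$. They proved that exponential connection passes to restrictions along a filtration, and that $\mathcal E(p)$ is convex. They also showed that finiteness of both Kullback–Leibler divergences does not imply connection.

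Convexity allows one manifold to carry both the exponential and the mixture affine structure, and it has been missing from the quantum theory. Manifolds of Gibbs states were built by Streater [17] and by Grasselli and Streater [8]. Grasselli [7] left open whether mixtures stay in these manifolds, called this the main obstacle to a quantum duality theory, and suggested working with neighbourhoods of finite relative entropy. Streater [18] met the same difficulty and proposed to admit only perturbations which are analytic for the modular group. Jenčová [10, 11] constructed an exponential manifold over a general von Neumann algebra, with a mixture connection obtained by duality. The closest negative result that we know is the failure of data processing for log-Euclidean Rényi divergences of order greater than one; see Mosonyi and Ogawa [13]. It concerns matrices, where all faithful states belong to a single convex model.

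Here we solve the mixture problem. We define the maximal exponential model $\mathcal E(\rho)$ of a faithful normal state by a comparison of relative entropies, which gives the usual model in the commutative case. Theorem 4.11 shows that convexity, stability under restriction and a Hölder-type characterization are each equivalent to the presence of a tracial state in $\mathcal E(\rho)$. A change of definition does not help. On an algebra which is not finite, no nonempty family of faithful states is convex, stable under bounded perturbations and of finite relative entropy (Theorem 4.12).

Our main positive result describes the models that convexity forces. Consider the finest partition of the faithful states into convex unions of maximal exponential models. In the commutative case, $\rho$ and $\sigma$ lie in the same class exactly when
$$\log\log\frac3{\rho(e)}-\log\log\frac3{\sigma(e)}$$
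is bounded over the nonzero projections $e$. On a type III₁ factor with separable predual, the same statement holds with $\log\log$ replaced by the inverse tower function $\log^*$ (Theorem 4.5). For the density operators considered in [7, 8, 17], one must add a comparison of eigenvalues (Theorem 4.6). The mechanism is that a bounded perturbation followed by a mixture can reduce an energy gap $N$ to a multiple of $\log N$, and that this can be repeated.

We also return to the counterexample of [16]. Two positive densities have finite divergences in both directions if and only if they are restrictions of exponentially connected states (Theorem 4.9). An algebra of $2\times2$ matrix functions always suffices.

Section 2 collects the operator algebraic tools, and Section 3 introduces the models. The characterizations are proved in Section 4.1, the results on restrictions in Section 4.2 and those on convexity in Section 4.3. Two technical proofs are given in the Appendix.

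## 2. Preliminaries on von Neumann algebras

For the standard facts used below we refer to Hiai [9], Ohya and Petz [14] and Takesaki [19].

Let $M$ be a $\sigma$-finite von Neumann algebra. States are assumed normal, and $\mathcal P$ is the set of faithful states. We use the Haagerup space $L^2(M)$, on which $M$ acts from both sides. For $\eta\in L^2(M)$, $x\in M$ and $\varphi\in M_*^+$, put
$$\omega_\eta=\langle\eta,\,\cdot\,\eta\rangle,\qquad x\varphi x^*=\varphi(x^*\cdot x)=\omega_{x\varphi^{1/2}}.$$
Note that $\omega_{\eta+\zeta}\le2\omega_\eta+2\omega_\zeta$. We write $\varphi\lesssim\psi$ if $\varphi\le C\psi$ for some $C$, and $\varphi\asymp\psi$ if also $\psi\lesssim\varphi$. The constant $C$ may change from line to line.

The commutant of the left action is the right action, so
$$B_\varphi(t):=\{\zeta:\omega_\zeta\le t^2\varphi\}=\{\varphi^{1/2}w:w\in M,\ \|w\|\le t\}.\tag{1}$$
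Applying this to $\psi^{1/2}$ and taking adjoints gives
$$0\le\psi\le\varphi\quad\Longrightarrow\quad\psi=v\varphi v^*\ \text{ for some contraction }v\in M.\tag{2}$$
Define
$$|\zeta|_\varphi=\inf\{t:\zeta\in B_\varphi(t)\},\qquad [x]_\varphi=|x\varphi^{1/2}|_\varphi,\qquad d_\varphi(\eta,t)=\operatorname{dist}(\eta,B_\varphi(t)).$$
The first two quantities may be infinite. They are subadditive, and $|x\zeta|_\varphi\le[x]_\varphi|\zeta|_\varphi$. Part (ii) of the next lemma is a form of the smoothing lemma of Datta and Renner [5].

**Lemma 2.1.** *Let $\eta\in L^2(M)$, $\varphi\in M_*^+$ and $t>0$.*

(i) *If $0\le a\le1$, then $\omega_\eta(a)^{1/2}\le t\varphi(a)^{1/2}+d_\varphi(\eta,t)$.*

(ii) *There is a projection $e\in M$ with $d_\varphi(\eta,t)^2\le\omega_\eta(e)-t^2\varphi(e)$.*

*Proof.* Part (i) is the triangle inequality for $\|a^{1/2}\eta\|$. For (ii), let $\gamma$ be the positive part of $\omega_\eta-t^2\varphi$ and $e$ its support. Since $\omega_\eta\le t^2\varphi+\gamma$, the map $(ta\varphi^{1/2},a\gamma^{1/2})\mapsto a\eta$ extends to a contraction $L^2(M)\oplus L^2(M)\to L^2(M)$ which commutes with the left action. Hence $\eta=t\varphi^{1/2}w_1+\gamma^{1/2}w_2$ with contractions $w_1,w_2$. Thus $d_\varphi(\eta,t)^2\le\gamma(1)=\omega_\eta(e)-t^2\varphi(e)$. ∎

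Let $S$ denote Araki's relative entropy. It is jointly convex and decreases under restriction to a subalgebra. For states, $\omega\le K\varphi$ implies $S(\omega\|\varphi)\le\log K$. Restriction to the algebra generated by a projection $e$ gives
$$\sigma(e)\log\frac1{\rho(e)}\le S(\sigma\|\rho)+\log2.\tag{3}$$
The following estimate is a variant of the formulas of Kosaki [12] and Frenkel [6]. It is proved in the Appendix.

**Lemma 2.2.** *Put $I_\varphi(\eta)=\int_1^\infty d_\varphi(\eta,t)^2\,dt/t$. If $\varphi\in\mathcal P$ and $\|\eta\|=1$, then*
$$I_\varphi(\eta)-1\le S(\omega_\eta\|\varphi)\le8I_\varphi(\eta)+4.$$

Now fix $\varphi\in\mathcal P$, with vector $\xi=\varphi^{1/2}$, modular operator $\Delta$ and modular group $\alpha_t$. Put $\Lambda=-\log\Delta$ and $Q_L=1_{[L,\infty)}(\Lambda)$. From $\xi w=\Delta^{1/2}w\xi$ and (1) we get
$$\|Q_L\eta\|\le d_\varphi(\eta,t)+te^{-L/2}.\tag{4}$$

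For a Schwartz function $g(\lambda)=\int\hat g(t)e^{-it\lambda}dt$ and $a\in M$, let $g[a]=\int\hat g(t)\alpha_t(a)\,dt$. Then
$$g[a]\xi=g(\Lambda)a\xi,\qquad\|g[a]\|\le\|\hat g\|_1\|a\|\le C(\|g\|_2+\|g'\|_2)\|a\|.\tag{5}$$
If $g$ has compact support, then $g[a]\xi=\xi b$ with $b=(e^{\lambda/2}g)[a]$. Therefore $[\,g[a]\,]_\varphi\le\|b\|$.

Fix $f\in C_c^\infty(-2,2)$ with $0\le f\le1$ and $f=1$ on $[-1,1]$, and let $f_L(\lambda)=f(\lambda/L)$. For $L\ge1$, the element $y=f_L[a]$ satisfies
$$\|y\|\le C\|a\|,\qquad[y]_\varphi\le Ce^{2L}\|a\|,\qquad\|(a-y)\xi\|\le\|Q_La\xi\|+e^{-L/2}\|a\|.\tag{6}$$
The last inequality uses $\|\Delta^{1/2}a\xi\|\le\|a\|$ on the spectral subspace $\Lambda\le-L$.

We call $s\in M$ *smooth* if $t\mapsto\alpha_t(s)$ is of class $C^1$ in norm, and we write $\delta(s)$ for its derivative at $0$. The smooth elements form a Banach $*$-algebra with norm $\|s\|+\|\delta(s)\|$. The next lemma is also proved in the Appendix.

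**Lemma 2.3.** *If $\|y\|\le1$ and $[y]_\varphi\le e^L$ with $L\ge1$, there is a smooth $s$ such that $y\xi=s\xi+\xi s$ and $\|s\|+\|\delta(s)\|\le CL^2$. The constant $C$ is absolute.*

For self-adjoint $h\in M$, Araki [1, 2] defined a faithful functional $\varphi^h$ satisfying $S(\omega\|\varphi^h)=S(\omega\|\varphi)-\omega(h)$. It is determined by its Connes cocycle with respect to $\varphi$, which solves $w_t'=iw_t\alpha_t(h)$, $w_0=1$. We denote by $\mathcal A(\varphi)$ the set of *bounded perturbations* $\varphi^h/\varphi^h(1)$.

**Lemma 2.4.** *If $s$ is smooth, then $\varphi+s\varphi s^*\lesssim\psi$ for some $\psi\in\operatorname{conv}\mathcal A(\varphi)$.*

*Proof.* If $b$ is self-adjoint and small in the smooth norm, then $b\pm i(1-b^2)^{1/2}$ are smooth unitaries. So $s$ is a linear combination of four smooth unitaries $u_i$, and $s\varphi s^*\lesssim\sum_iu_i\varphi u_i^*$. For a smooth unitary $u$, the cocycle of $u\varphi u^*$ is $u\alpha_t(u^*)$. It solves the equation above with the self-adjoint element $h=-iu\delta(u^*)$. Hence $u\varphi u^*\in\mathcal A(\varphi)$. ∎

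## 3. Mixture and exponential connection

Two states $\rho,\sigma\in\mathcal P$ are connected by an open mixture arc if $(1-\theta)\rho+\theta\sigma\in\mathcal P$ for $\theta$ in an open interval containing $[0,1]$. As in [16, Theorem 4.11], this means that $\rho\asymp\sigma$.

For invertible density matrices, the Gibbs variational principle gives (see [13])
$$\log\operatorname{Tr}e^{(1-\theta)\log\rho+\theta\log\sigma}=-\inf_\omega\{(1-\theta)S(\omega\|\rho)+\theta S(\omega\|\sigma)\}.$$
Requiring the right-hand side to be finite for some $\theta<0$ and some $\theta>1$ leads to the following form of connection by an open exponential arc.

**Definition 3.1.** States $\rho,\sigma\in\mathcal P$ are *exponentially connected* if there is $C$ such that, for every state $\omega$,
$$S(\omega\|\sigma)\le C(1+S(\omega\|\rho)),\qquad S(\omega\|\rho)\le C(1+S(\omega\|\sigma)).\tag{7}$$
The class $\mathcal E(\rho)$ of $\rho$ under this equivalence relation is the *maximal exponential model* at $\rho$.

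Clearly $\mathcal A(\rho)\subseteq\mathcal E(\rho)$, and relative entropies between members of $\mathcal E(\rho)$ are finite.

**Example 3.2.** Let $M=B(\mathcal H)$ and $\rho=e^{-H}$, with $\operatorname{Tr}\rho^\beta<\infty$ for some $\beta\in(0,1)$. Then
$$(1-\beta)\,\omega(H)-\log\operatorname{Tr}\rho^\beta\le S(\omega\|\rho)\le\omega(H).$$
By the closed graph theorem, two such states are exponentially connected exactly when their Hamiltonians have the same form domain. Thus the manifolds built around $\rho$ in [7, 8, 17] lie between $\mathcal A(\rho)$ and $\mathcal E(\rho)$.

**Counterexample 3.3.** On $\bigoplus_{n\ge1}\mathbb C^2$, let $\rho$ be proportional to $\bigoplus_n2^{-n}\operatorname{diag}(1,e^{-n^2})$. Fix $\varepsilon\in(0,1)$ and obtain $\sigma$ by rotating the $n$th block through the angle $\varepsilon/n^2$. Then $\|\log\sigma-\log\rho\|\le\varepsilon$.

Let $\omega_n$ be the state given by the second basis vector of the $n$th block. This vector is a linear combination of the first basis vector and its rotation, with coefficients $O(n^2)$. Hence $\omega_n\le C2^nn^4(\rho+\sigma)$ and $S(\omega_n\|(\rho+\sigma)/2)=O(n)$. Since $S(\omega_n\|\rho)\ge n^2$, the midpoint $(\rho+\sigma)/2$ is not in $\mathcal E(\rho)$.

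We therefore introduce two ways of closing a model under mixtures.

**Definition 3.4.** Let $\approx$ be the smallest equivalence relation on $\mathcal P$ which contains exponential connection and has convex classes. The class $\mathcal C(\rho)$ of $\rho$ is the *convex exponential model* at $\rho$. We denote by $\mathcal K(\rho)$ the smallest convex subset of $\mathcal P$ which contains $\rho$ and contains $\mathcal A(\varphi)$ for each of its members $\varphi$.

Both objects exist, by taking intersections. We extend our relations to faithful positive functionals by normalizing. In particular, $\varphi\approx\psi$ implies $\varphi\approx\varphi+\psi$.

Throughout the paper,
$$t_0=1,\qquad t_{j+1}=e^{t_j},\qquad\log^*s=\max\{j:t_j\le s\}\quad(s\ge1).$$

**Definition 3.5.** Let $\rho,\sigma\in\mathcal P$. We write $\sigma\in\mathcal R(\rho)$ if there are $C,\theta>0$ such that
$$\sigma(e)\le C\rho(e)^\theta,\qquad\rho(e)\le C\sigma(e)^\theta$$
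for all projections $e$. We write $\sigma\in\mathcal T(\rho)$ if
$$\sup_{e\ne0}\Big|\log^*\frac1{\rho(e)}-\log^*\frac1{\sigma(e)}\Big|<\infty.$$

Both are equivalence relations with convex classes. We say that $\psi\in M_*^+$ is *tower continuous* with respect to $\rho$ if, for some $n$,
$$\rho(e)\le1/t_j\quad\Longrightarrow\quad\psi(e)\le1/t_{j-n}\qquad(j\ge n).\tag{8}$$
Thus $\sigma\in\mathcal T(\rho)$ means that each of the two states is tower continuous with respect to the other.

**Proposition 3.6.** *For every $\rho\in\mathcal P$ we have $\mathcal R(\rho)\subseteq\mathcal E(\rho)\subseteq\mathcal C(\rho)\subseteq\mathcal T(\rho)$. In particular, $\rho\asymp\sigma$ implies $\rho\approx\sigma$.*

*Proof.* Let $\sigma\in\mathcal R(\rho)$. If $\sigma(e)>t^2\rho(e)$, then $\rho(e)\le t^{-2}$ and $\sigma(e)\le Ct^{-2\theta}$. Lemma 2.1 gives $d_\rho(\sigma^{1/2},t)\le Ct^{-\theta}$. By (1),
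$$d_\rho(\eta,st)\le d_\sigma(\eta,s)+Cst^{-\theta}.$$
Taking $t=s^{2/\theta}$ and integrating, we find $I_\rho(\eta)\le C(1+I_\sigma(\eta))$. Lemma 2.2 and symmetry give (7).

If $S(\sigma\|\rho)<\infty$ and $\rho(e)\le1/t_j$, then (3) gives $\sigma(e)\le C/t_{j-1}\le1/t_{j-2}$ for large $j$. So finite relative entropy implies tower continuity. The relation defining $\mathcal T$ therefore contains exponential connection. Its classes are convex, so it contains $\approx$. ∎

**Proposition 3.7.** *Let $\tau\in\mathcal P$ be tracial. Then $\mathcal E(\tau)=\mathcal R(\tau)$, and a state $\sigma=\tau(h\,\cdot)\in\mathcal P$ belongs to this set if and only if $\tau(h^{1+\varepsilon})+\tau(h^{-\varepsilon})<\infty$ for some $\varepsilon>0$.*

*Proof.* Suppose that (7) holds for $\tau,\sigma$ with a constant $1+1/\kappa$, where $\kappa>0$. Let $e=1_{[s,2s)}(h)$ be nonzero, and put $m=\tau(e)$ and $\omega=\tau(e\,\cdot)/m$. Then $S(\omega\|\tau)=\log(1/m)$, while $S(\omega\|\sigma)$ differs from $\log(1/(ms))$ by at most $\log2$. Thus (7) gives $m\le C\min(s^\kappa,s^{-1-\kappa})$. Summing over $s=2^n$, $n\in\mathbb Z$, proves the moment condition for $\varepsilon<\kappa$.

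Conversely, assume the moment condition. Hölder's inequality gives $\sigma(e)\le C\tau(e)^{\varepsilon/(1+\varepsilon)}$ for every projection $e$. From $1\le1_{(0,s)}(h)+h/s$ we get $\tau(e)\le Cs^\varepsilon+\sigma(e)/s$, and we choose $s=\sigma(e)^{1/2}$. Hence $\sigma\in\mathcal R(\tau)\subseteq\mathcal E(\tau)$. ∎

On a commutative algebra every state is tracial. By [16, Theorem 4.7], Definition 3.1 then gives the maximal exponential model of Pistone and Sempi, and $\mathcal R=\mathcal E=\mathcal C$.

## 4. Main results on mixture and exponential models

### 4.1. Characterizations

We begin with two lemmas which produce new states in a given model.

**Lemma 4.1.** *Let $\varphi\in M_*^+$ be faithful and let $g\in M$ be invertible. Suppose that, for each $a\in\{g,g^{-1}\}$, there is a bounded family $(a_t)_{t\ge1}$ in $M$ with*
$$[a_t]_\varphi\le t,\qquad\int_1^\infty\|(a-a_t)\eta\|^2\,\frac{dt}t\le C\|\eta\|^2\quad(\eta\in L^2(M)).$$
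*Then $g\varphi g^*$ and $\varphi$ are exponentially connected.*

*Proof.* Since $a_tB_\varphi(t)\subseteq B_\varphi(t^2)$,
$$d_\varphi(a\eta,t^2)\le\|(a-a_t)\eta\|+\|a_t\|\,d_\varphi(\eta,t).$$
Hence $I_\varphi(a\eta)\le C(\|\eta\|^2+I_\varphi(\eta))$. It follows that $1+I_\varphi(g^{-1}\eta)$ and $1+I_\varphi(\eta)$ are comparable, uniformly over unit vectors.

For $\psi=g\varphi g^*$ we have $B_\psi(t)=gB_\varphi(t)$, so $I_\psi(\eta)$ is comparable with $I_\varphi(g^{-1}\eta)$. Normalizing a functional only rescales $t$, which changes $I$ by a bounded amount on unit vectors. Lemma 2.2 now gives (7). ∎

**Lemma 4.2.** *Let $\varphi\in M_*^+$ be faithful. Let $(y_j)$ be a bounded sequence in $M$ with $[y_j]_\varphi\le e^{L_j}$, where $L_j\ge1$. Let $x=\sum_jc_jy_j$, where $c_j>0$ and $\sum_jc_jL_j^2<\infty$. Then:*

(i) $\varphi+x\varphi x^*\approx\varphi$;

(ii) *$\varphi+x\varphi x^*\lesssim\psi$ for some $\psi\in\operatorname{conv}\mathcal A(\varphi/\varphi(1))$.*

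*Proof.* Rescaling $x$ does not change the $\asymp$-class of $\varphi+x\varphi x^*$. So we may assume that $\varphi$ is a state, $\|y_j\|\le1$ and $\sum_jc_jL_j^2\le1/2$.

(i) For an integer $L\ge1$, put $x_L=\sum_{L_j\le L}c_jy_j$. Then
$$\|x\|,\|x_L\|\le\tfrac12,\qquad[x_L]_\varphi\le\tfrac12e^L,\qquad\|x-x_L\|\le L^{-2}.$$
Let $g=1-x$. The elements $1-x_L$ and $\sum_{n=0}^Lx_L^n$ approximate $g$ and $g^{-1}$, respectively, within $CL^{-2}$ in norm. Both satisfy $[\,\cdot\,]_\varphi\le2e^{L^2}$.

For $t\ge2e$, let $a_t$ be the approximation corresponding to the largest $L$ with $2e^{L^2}\le t$. For $t<2e$, let $a_t=0$. Then $\|a-a_t\|\le C/(1+\log t)$, and Lemma 4.1 gives $g\varphi g^*\approx\varphi$. Therefore
$$\varphi\approx\varphi+g\varphi g^*\asymp\varphi+x\varphi x^*.$$

(ii) Apply Lemma 2.3 to each $y_j$ and sum. This gives a smooth $s$ with $x\varphi^{1/2}=s\varphi^{1/2}+\varphi^{1/2}s$. Hence $x\varphi x^*\lesssim\varphi+s\varphi s^*$, and Lemma 2.4 applies. ∎

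The next proposition iterates the effect seen in Counterexample 3.3. Each step lowers the constants of domination by one level of the tower.

**Proposition 4.3.** *Let $\rho\in\mathcal P$ and $\xi=\rho^{1/2}$. Let $(y_j)$ be a bounded sequence in $M$ such that $[y_j]_\rho\le t_j^{A_0}$ for some $A_0$ and all large $j$. For every $k\ge0$ there are $\chi\in M_*^+$, $A\ge1$ and elements $z_j\in M$ such that:*

(i) *$\varphi+\chi\approx\varphi$ for every $\varphi\in M_*^+$ with $\varphi\ge\rho$;*

(ii) *$\rho+\chi\lesssim\sigma$ for some $\sigma\in\mathcal K(\rho)$;*

(iii) *$\|z_j-y_j\|\le1/t_{j-k+1}$ and $|z_j\xi|_{\rho+\chi}\le t_{j-k}^A$ for all large $j$.*

*Proof.* For $k=0$, take $\chi=0$ and $z_j=y_j$. Suppose that the statement holds for $k$, with (iii) valid for $j\ge J>k$. Define
$$c_j=t_{j-k-1}^{-3},\qquad x=\sum_{j\ge J}c_jz_j,\qquad\chi'=\chi+x\rho x^*.$$

Let $\psi\ge\rho+\chi$, and write $\rho=v\psi v^*$ by (2). Then
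$$(xv)\psi(xv)^*=x\rho x^*,\qquad[z_jv]_\psi=|z_j\xi|_\psi\le e^{L_j},\quad\text{where }L_j=At_{j-k-1}.$$
Since $\sum c_jL_j^2<\infty$, Lemma 4.2 applies to $\psi$ and $xv$. With $\psi=\varphi+\chi$, it gives $\varphi+\chi'\approx\varphi+\chi\approx\varphi$, which is (i). With $\psi$ a large multiple of $\sigma$, it gives (ii) for $\chi'$, because $\operatorname{conv}\mathcal A(\sigma)\subseteq\mathcal K(\rho)$.

For (iii), take the rescaled tails
$$z_j'=c_j^{-1}\sum_{i\ge j}c_iz_i=c_j^{-1}\Big(x-\sum_{J\le i<j}c_iz_i\Big).$$
The first expression gives, for large $j$,
$$\|z_j'-y_j\|\le\frac1{t_{j-k+1}}+C\,\frac{c_{j+1}}{c_j}\le\frac1{t_{j-k}}.$$
The second expression and $|x\xi|_{\rho+\chi'}\le1$ give, for large $j$,
$$|z_j'\xi|_{\rho+\chi'}\le t_{j-k-1}^3\big(1+Ct_{j-k-1}^A\big)\le t_{j-k-1}^{A+4}.$$
This proves the statement for $k+1$. ∎

**Proposition 4.4.** *Let $\rho\in\mathcal P$, and let $\psi\in M_*^+$, with $\psi(1)\le1$, be tower continuous with respect to $\rho$. Suppose that $x_j\rho x_j^*\to\psi$ in norm for some bounded sequence $(x_j)$ in $M$. Then $\rho+\psi\approx\rho$.*

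*Proof.* Let $n$ be as in (8) and let $\xi=\rho^{1/2}$. Passing to a subsequence, assume that $\|x_j\rho x_j^*-\psi\|\le1/t_j$. If $\psi(e)>t_j^2\rho(e)$, then $\rho(e)\le1/t_j$. Hence $\psi(e)-t_j^2\rho(e)\le1/t_{j-n}$ for every projection $e$, and Lemma 2.1 gives
$$d_\rho(x_j\xi,t_j)^2\le2/t_{j-n}.$$
Using the modular group of $\rho$, put $y_j=f_L[x_j]$ with $L=4\log t_j$. By (4) and (6), this sequence is bounded and
$$[y_j]_\rho\le Ct_j^8,\qquad\|(x_j-y_j)\xi\|\le Ct_{j-n}^{-1/2}.$$

Apply Proposition 4.3 with $k=n+2$, and write $i=j-k$ and $\gamma=\rho+\chi$. For all large $i$ and every projection $e$,
$$\psi(e)^{1/2}\le\|ez_j\xi\|+\frac1{t_{i+1}}+Ct_{i+2}^{-1/2}\le t_i^A\gamma(e)^{1/2}+\frac2{t_{i+1}}.$$
When $\gamma(e)>0$ is small, choose $i$ with $t_i\le\gamma(e)^{-1/(4A)}<t_{i+1}$. Then
$$\psi(e)^{1/2}\le\gamma(e)^{1/4}+2\gamma(e)^{1/(4A)}.$$
So $\gamma+\psi\in\mathcal R(\gamma)$ after normalization, and $\gamma+\psi\approx\gamma$ by Proposition 3.6. Using Proposition 4.3(i) with $\varphi=\rho$ and with $\varphi=\rho+\psi$, we conclude that
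$$\rho\approx\rho+\chi\approx\rho+\chi+\psi\approx\rho+\psi.\qquad∎$$

Two states are *approximately unitarily equivalent* if one is a norm limit of unitary conjugates of the other. Connes and Størmer [4] proved that this holds for any two faithful normal states on a type III₁ factor with separable predual.

**Theorem 4.5.** *Let $\rho,\sigma\in\mathcal P$. Assume that $M$ is a type III₁ factor with separable predual or, more generally, that $\rho$ and $\sigma$ are approximately unitarily equivalent. Then the conditions below are equivalent:*

(i) $\sigma\in\mathcal C(\rho)$;

(ii) *there are $\rho=\rho_0,\rho_1,\dots,\rho_m=\sigma$ in $\mathcal P$ with $S(\rho_i\|\rho_{i+1})+S(\rho_{i+1}\|\rho_i)<\infty$ for all $i<m$;*

(iii) *$\log^*(1/\rho(e))-\log^*(1/\sigma(e))$ is bounded over the nonzero projections $e$.*

*Proof.* Condition (ii) defines an equivalence relation containing exponential connection. Its classes are convex: if $(\rho_i)$ is a chain, so is $((1-s)\rho_0+s\rho_i)$, by joint convexity. Hence (i) implies (ii). We saw in Proposition 3.6 that finite relative entropy implies tower continuity, so (ii) implies (iii). Under (iii), Proposition 4.4 applies in both directions and gives $\rho\approx\rho+\sigma\approx\sigma$. ∎

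For density operators there is exactly one further invariant. Let $\lambda_0(\rho)\ge\lambda_1(\rho)\ge\cdots$ be the eigenvalues of $\rho$.

**Theorem 4.6.** *Let $M=B(\mathcal H)$, with $\mathcal H$ separable and infinite dimensional. Let $\rho,\sigma\in\mathcal P$ satisfy $\operatorname{Tr}\rho^\beta+\operatorname{Tr}\sigma^\beta<\infty$ for some $\beta\in(0,1)$. Then $\sigma\in\mathcal C(\rho)$ if and only if $\sigma\in\mathcal T(\rho)$ and there are $C$ and an integer $m\ge1$ such that*
$$\lambda_{mn}(\sigma)^m\le C\lambda_n(\rho),\qquad\lambda_{mn}(\rho)^m\le C\lambda_n(\sigma)\qquad(n\ge0).\tag{9}$$

*Proof.* Condition (9) defines an equivalence relation on all of $\mathcal P$. Its classes are convex, since for $\sigma_s=(1-s)\sigma_0+s\sigma_1$ Weyl's inequalities give
$$\lambda_n(\sigma_s)\ge s\lambda_n(\sigma_1),\qquad\lambda_{2n}(\sigma_s)\le\max\{\lambda_n(\sigma_0),\lambda_n(\sigma_1)\}.$$
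On vector states, (7) becomes the form inequality $-\log\rho\le C(1-\log\sigma)$ and the same inequality with $\rho,\sigma$ exchanged. By the min–max principle, exponential connection therefore implies (9). So $\rho\approx\sigma$ implies (9), and it implies $\sigma\in\mathcal T(\rho)$ by Proposition 3.6.

Conversely, assume both conditions. For $0\le i<m$, let $x_i$ be the isometry which sends the $n$th eigenvector of $\rho$ to the $(mn+i)$th eigenvector of $\sigma$, for every $n$. By (9), $\sigma^m\le C\sum_ix_i\rho x_i^*$. By (2), $\sigma^m=\sum_i\psi_i$, where $\psi_i=w_i\rho w_i^*$ and $w_i\in M$.

Each $\psi_i\le\sigma^m\le\sigma$ is tower continuous with respect to $\rho$. Proposition 4.4 gives $\rho+\psi_i\approx\rho$. By convexity, $\rho\approx m\rho+\sigma^m\asymp\rho+\sigma^m$.

For $s>0$ we have $\sigma\le s^{1-m}\sigma^m+s^{1-\beta}\sigma^\beta$. Given a nonzero projection $e$, the choice $s=\operatorname{Tr}(\sigma^me)^{1/m}$ yields $\sigma(e)\le Cs^{1-\beta}$. Thus $\rho+\sigma\in\mathcal R(\rho+\sigma^m)$ after normalization, and $\rho\approx\rho+\sigma$. By symmetry, $\sigma\approx\rho+\sigma$. ∎

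**Remark 4.7.** The condition $\sigma\in\mathcal T(\rho)$ is necessary on every algebra. It is not sufficient in general, as the commutative case shows. We do not determine the additional invariants for arbitrary algebras.

### 4.2. Restrictions and time evolution

A filtration is an increasing family of subalgebras, and a state evolves through its restrictions. The next result identifies the pairs for which the stability over time found in [16, Proposition 4.15] holds for all filtrations.

**Proposition 4.8.** *For $\rho,\sigma\in\mathcal P$, the conditions below are equivalent:*

(i) $\sigma\in\mathcal R(\rho)$;

(ii) *$\sigma|_N\in\mathcal E(\rho|_N)$ for every von Neumann subalgebra $N\subseteq M$;*

(iii) *the same holds for every commutative $N$.*

*Proof.* Condition (i) passes to subalgebras, so it implies (ii) by Proposition 3.6. Clearly (ii) implies (iii).

Assume (iii), and suppose that (i) fails. Exchanging the states if necessary, we find projections $e_n$ with $\sigma(e_n)>4^nr_n^{1/n}$, where $r_n=\rho(e_n)$. The form
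$$\zeta\mapsto\sum_{n\ge1}(2^nr_n)^{-1}\|e_n\zeta\|^2$$
is closed, finite on the dense subspace $\rho^{1/2}M$, and invariant under right multiplication by unitaries. It defines a positive operator $X$ affiliated with $M$, and $\rho(X)=1$.

Let $N$ be generated by the spectral projections of $X$. By Proposition 3.7, the density of $\sigma|_N$ with respect to $\rho|_N$ is in $L^{1+\varepsilon}$ for some $\varepsilon>0$. Hence $\sigma(X^\theta)<\infty$ for $\theta=\varepsilon/(1+\varepsilon)$. Operator monotonicity gives $X^\theta\ge(2^nr_n)^{-\theta}e_n$, so $\sigma(e_n)\le C2^nr_n^\theta$. For large $n$ this contradicts the choice of $e_n$. ∎

Finiteness of the two divergences always survives restriction. We now show that it is the only constraint on the resulting pair of densities.

**Theorem 4.9.** *Let $p,q$ be positive densities on a probability space $(\mathcal X,\mathcal F,\mu)$. The conditions below are equivalent:*

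(i) $D(p\|q)+D(q\|p)<\infty$;

(ii) *$p$ and $q$ are the restrictions of two exponentially connected faithful states on some von Neumann algebra containing $L^\infty(\mu)$;*

(iii) *this holds for $L^\infty(\mu\otimes\mu)\otimes M_2(\mathbb C)$, in which $a\in L^\infty(\mu)$ is embedded as $(x,y)\mapsto\operatorname{diag}(a(x),a(y))$.*

*Proof.* Clearly (iii) implies (ii), and (ii) implies (i) by monotonicity of relative entropy. Assume (i), and put
$$r=\min(p,q),\qquad m=r\Big/\!\int r\,d\mu,\qquad\ell=1+|\log(p/q)|,\qquad W=\kappa(p+q)\ell.$$
By (i), $(p+q)\ell$ is integrable, so we can choose $\kappa>0$ with $\int W\,d\mu=\frac12\int r\,d\mu$. Let $\gamma$ be the faithful functional with density
$$m(x)\operatorname{diag}\big(W(y),\,r(y)/2\big).$$

For $\pi\in\{p,q\}$, let $c=((\pi-r)/W)^{1/2}$ and $b=c(y)e_{21}$, where $e_{ij}$ are the matrix units. Then $c^2\ell\le1/\kappa$, and $g=1+b$ has inverse $1-b$. The density of $\rho_\pi=g\gamma g^*$ has diagonal entries
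$$m(x)W(y)\qquad\text{and}\qquad m(x)\big(\pi(y)-r(y)/2\big).$$
So $\rho_\pi$ is a faithful state whose restriction has density $r/2+(\pi-r/2)=\pi$.

It remains to connect $\rho_\pi$ to $\gamma$. Let $b_t=b\,1_{\{2e^{\ell(y)/2}\le t\}}$. Since $\pi-r\le e^\ell r/2$, we have $[b_t]_\gamma\le t/2$. Also $b_t=0$ for $t\le2$, so $[1\pm b_t]_\gamma\le t$ for all $t\ge1$. Finally,
$$\int_1^\infty(b-b_t)^*(b-b_t)\,\frac{dt}t=c^2\Big(\frac\ell2+\log2\Big)e_{11}\le\frac2\kappa.$$
By Lemma 4.1, both $\rho_p$ and $\rho_q$ are exponentially connected to $\gamma$, and hence to each other. ∎

In particular, the two densities of [16, Counterexample 4.9] are not exponentially connected, but they have exponentially connected extensions.

### 4.3. Convexity

Fix $\rho\in\mathcal P$ and $\xi=\rho^{1/2}$, and use the modular notation of Section 2 for $\rho$. The quantity which decides convexity is
$$\Theta(L)=\sup\{\|Q_La\xi\|:a\in M,\ \|a\|\le1\}.$$
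The following lemma uses Yeadon's fixed point construction of traces [20].

**Lemma 4.10.** *If $\Theta(L)\to0$ as $L\to\infty$, then there is a tracial state $\tau\in\mathcal P$. If $\Theta(L)\le Ce^{-\varepsilon L}$ for some $\varepsilon>0$, then $\tau$ can be chosen in $\mathcal R(\rho)$.*

*Proof.* Define
$$F(r)=\inf_{L\ge1}\big(Ce^{2L}r^{1/2}+\Theta(L)+e^{-L/2}\big)^2,$$
with $C$ as in (6). Then $F(r)\to0$ as $r\to0$. Under the second hypothesis, $F(r)\le Cr^\theta$ on $[0,1]$ for some $\theta>0$. By (6) and Lemma 2.1(i), for every unitary $u$ and every $0\le a\le1$,
$$\rho(u^*au)\le F(\rho(a)),\qquad\rho(a)\le F(\rho(u^*au)).\tag{10}$$
The second inequality is the first one applied to $u^*$ and $u^*au$.

Let $\mathcal O$ be the weak$^*$ closed convex hull in $M^*$ of the states $u\rho u^*$. Every $\psi\in\mathcal O$ satisfies $\psi(a)\le F(\rho(a))$, and is therefore normal. So $\mathcal O$ is a weakly compact convex subset of $M_*$, on which the unitary group acts by affine isometries. The Ryll-Nardzewski theorem gives a fixed point $\tau$, which is a tracial state.

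We have $\tau(a)\ge\inf_u\rho(u^*au)$. By (10), this is positive when $a\ne0$, and it is at least $(\rho(a)/C)^{1/\theta}$ under the second hypothesis. Together with $\tau(a)\le F(\rho(a))$, this proves the lemma. ∎

**Theorem 4.11.** *For every $\rho\in\mathcal P$, the conditions below are equivalent:*

(i) *$\mathcal E(\rho)$ contains a tracial state;*

(ii) $\mathcal E(\rho)=\mathcal R(\rho)$;

(iii) *$\sigma|_N\in\mathcal E(\rho|_N)$ for all $\sigma\in\mathcal E(\rho)$ and all von Neumann subalgebras $N$;*

(iv) *$\mathcal E(\rho)$ is convex;*

(v) $\operatorname{conv}\mathcal A(\rho)\subseteq\mathcal E(\rho)$.

*Proof.* If $\tau\in\mathcal E(\rho)$ is tracial, Proposition 3.7 gives $\mathcal E(\rho)=\mathcal E(\tau)=\mathcal R(\tau)=\mathcal R(\rho)$. Conditions (ii) and (iii) are equivalent by Propositions 3.6 and 4.8. The implications (ii)⇒(iv)⇒(v) are immediate.

Assume (v). Choose $g\in C_c^\infty(-1,2)$ equal to $1$ on $[0,1]$. For integers $N\ge0$, put
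$$g_N(\lambda)=g(\lambda-N),\qquad m(N)=\sup_{\|a\|\le1}\|g_N(\Lambda)a\xi\|.$$
We claim that $m(N)$ decays exponentially. Since $\Theta(L)\le\sum_{N\ge\lfloor L\rfloor}m(N)$, Lemma 4.10 and Proposition 3.6 will then give (i).

Suppose that the claim fails. Then there are integers $N_j\ge\max(j^3,jN_{j-1}+3)$ and contractions $a_j$ such that the elements $b_j=g_{N_j}[a_j]$ satisfy $\|b_j\xi\|\ge e^{-N_j/j}$. By (5) and the remark following it,
$$\|b_j\|\le C,\qquad[b_j]_\rho\le Ce^{N_j/2}.$$
Let $c_j=e^{-N_j/j}$ and $x=\sum_jc_jb_j$. Since $c_j\le\exp(-N_j^{2/3})$, we have $\sum_jc_jN_j^2<\infty$. Lemma 4.2(ii) and (v) give $\sigma\in\mathcal E(\rho)$ with $\rho+x\rho x^*\lesssim\sigma$.

Consider the tails
$$\zeta_j=\sum_{i\ge j}c_ib_i\xi=x\xi-\sum_{i<j}c_ib_i\xi.$$
The vectors $b_i\xi$ lie in disjoint spectral subspaces of $\Lambda$, so $\|\zeta_j\|\ge e^{-2N_j/j}$. The second expression gives $|\zeta_j|_\sigma\le Ce^{N_{j-1}/2}\le Ce^{N_j/(2j)}$. Hence the unit vector $\eta_j=\zeta_j/\|\zeta_j\|$ satisfies $\omega_{\eta_j}\le Ce^{5N_j/j}\sigma$, and
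$$S(\omega_{\eta_j}\|\sigma)\le5N_j/j+C.$$

On the other hand, $Q_{N_j-1}\eta_j=\eta_j$. By (4), $d_\rho(\eta_j,t)\ge1/2$ when $t\le e^{N_j/4}$ and $j$ is large. Lemma 2.2 gives
$$S(\omega_{\eta_j}\|\rho)\ge N_j/16-1.$$
As $j\to\infty$, these two estimates contradict (7). ∎

The last theorem involves only bounded perturbations and mixtures, so it does not depend on our definition of the maximal exponential model. We write $\log^{(n)}$ for the $n$-fold iterated logarithm.

**Theorem 4.12.** *Suppose that $M$ is not finite. For every $\rho\in\mathcal P$ and $n\ge1$, there are $\sigma\in\mathcal K(\rho)$ and nonzero projections $e_j$ such that*
$$\rho(e_j)\to0,\qquad\sigma(e_j)\log^{(n)}\frac1{\rho(e_j)}\to\infty.$$
*In particular, $S(\sigma\|\rho)=\infty$.*

*Proof.* By Lemma 4.10, the nonincreasing function $\Theta$ has a positive limit. Put
$$h_j=f_{t_{j+1}}-f_{t_j},\qquad m_j=\sup_{\|a\|\le1}\|Q_{t_j}h_j(\Lambda)a\xi\|.$$
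The function $h_j$ vanishes on $[-t_j,t_j]$, and the series $\sum_{j\ge J}h_j$ converges boundedly to $1$ on $[2t_J,\infty)$. Thus $\Theta(2t_J)\le\sum_{j\ge J}m_j$ for every $J$, and $\sum_jm_j=\infty$.

For $j$ in some infinite set, we can therefore choose a contraction $a_j$ such that $b_j=h_j[a_j]$ satisfies $\|Q_{t_j}b_j\xi\|\ge2^{1-j}$. From now on, $j$ is a large element of this set. By (6) and (4),
$$\|b_j\|\le C,\qquad[b_j]_\rho\le Ct_{j+2}^2,\qquad d_\rho(b_j\xi,t_j)\ge2^{-j}.$$
Lemma 2.1(ii) gives a projection $e_j$ with
$$\|e_jb_j\xi\|\ge2^{-j},\qquad\rho(e_j)\le C/t_j^2\le1/t_j.$$

Apply Proposition 4.3 with $k=n+4$, taking $y_{j+2}=b_j$ for these $j$ and all other terms equal to zero. Parts (ii) and (iii) give $\sigma\in\mathcal K(\rho)$ with
$$2^{-j}\le\|e_jb_j\xi\|\le Ct_{j-n-2}^A\,\sigma(e_j)^{1/2}+\frac1{t_{j-n-1}}.$$
Hence $\sigma(e_j)\ge1/t_{j-n-1}$ for large $j$. Since $\log^{(n)}(1/\rho(e_j))\ge t_{j-n}$, the first assertion follows. The second follows from (3). ∎

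**Corollary 4.13.** *A $\sigma$-finite von Neumann algebra is finite if and only if it carries a nonempty convex family of faithful states which is stable under bounded perturbations and within which all relative entropies are finite.*

*Proof.* If $M$ is finite, it has a faithful normal tracial state $\tau$, and $\mathcal E(\tau)$ is such a family. Conversely, such a family contains $\mathcal K(\rho)$ for each of its members $\rho$, and Theorem 4.12 applies. ∎

**Remark 4.14.** By Example 3.2 and Theorem 4.11, none of the manifolds of [7, 8, 17] is convex when the Hilbert space is infinite dimensional. The connected components of Jenčová's manifold are stable under bounded perturbations and have finite relative entropies [10, 11]. By Corollary 4.13, none of them is convex when $M$ is not finite. Constructions which exclude some bounded perturbations, such as the one proposed in [18], fall outside these results.

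## Appendix

*Proof of Lemma 2.2.* Write $\omega=\omega_\eta$ and $S=S(\omega\|\varphi)$. Vectors representing $\omega$ differ by right multiplication by partial isometries, and $B_\varphi(t)$ is stable under right multiplication by contractions. So we may assume that $\eta=\omega^{1/2}$.

Let $e$ be the support of $\omega$. In this proof, $\Delta$ denotes the relative modular operator $\Delta_{\varphi,\omega}$ on $L^2(M)e$, and $\Lambda=-\log\Delta$. Thus
$$\Delta^{1/2}w\eta=\varphi^{1/2}we\quad(w\in M),\qquad\Delta^{is}\eta=v_s\eta,$$
where the $v_s=\varphi^{is}\omega^{-is}$ are contractions in $M$. Let $\nu$ be the spectral distribution of $\Lambda$ in $\eta$. Then $S=\int\lambda\,d\nu$ and $\int e^{-\lambda}d\nu\le1$, so
$$S\le\int\lambda_+\,d\nu\le S+1.$$

If $\zeta=\varphi^{1/2}w$ with $\|w\|\le t$, then $\zeta e=\Delta^{1/2}w\eta$ and $\|\eta-\zeta e\|\le\|\eta-\zeta\|$. Therefore
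$$\nu([L,\infty))^{1/2}\le d_\varphi(\eta,t)+te^{-L/2}.$$
Take $t=e^{L/4}$, square, and integrate over $L>0$. This gives $S\le8I_\varphi(\eta)+4$.

For the other inequality, put
$$\zeta=(1+e^{\Lambda-L})^{-1}\eta=\tfrac12e^{L/2}\Delta^{1/2}\operatorname{sech}\Big(\frac{\Lambda-L}2\Big)\eta.$$
The function $\operatorname{sech}(\lambda/2)$ is the Fourier transform of a probability density $k$. Hence $\operatorname{sech}((\Lambda-L)/2)\eta=w\eta$, where $w=\int k(s)e^{isL}v_s\,ds$ is a contraction. It follows that $\zeta\in B_\varphi(e^{L/2})$, and
$$d_\varphi(\eta,e^{L/2})^2\le\|\eta-\zeta\|^2\le\int(1+e^{L-\lambda})^{-1}\,d\nu(\lambda).$$
Integration over $L>0$ gives $2I_\varphi(\eta)\le\int\log(1+e^\lambda)\,d\nu\le S+1+\log2$. ∎

*Proof of Lemma 2.3.* By (1), $y\xi=\xi w=\Delta^{1/2}w\xi$ with $\|w\|\le e^L$. For $b',c'\in M'$, the function
$$z\mapsto\langle b'^*c'\xi,\Delta^{-z}y\xi\rangle$$
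is bounded and continuous on the strip $0\le\operatorname{Re}z\le1/2$, and holomorphic inside. Its modulus is at most $\|b'\xi\|\|c'\xi\|$ on the left edge and $e^L\|b'\xi\|\|c'\xi\|$ on the right edge.

Let $\theta=1/(4L)$. By the three lines theorem, the map $b'\xi\mapsto b'\Delta^{-\theta}y\xi$ has norm at most $e^{1/2}$. It commutes with $M'$, so it defines $y_\theta\in M$ with $y_\theta\xi=e^{\theta\Lambda}y\xi$.

The Schwartz function $G(\lambda)=e^{-\theta\lambda}/(1+e^{-\lambda/2})$ satisfies $|G'|\le G\le e^{-\theta|\lambda|}$. Thus $G$, $\lambda G$ and their first derivatives have $L^2$ norms at most $CL^{3/2}$. The element $s=G[y_\theta]$ is smooth, and $\delta(s)=(-i\lambda G)[y_\theta]$. By (5), $\|s\|+\|\delta(s)\|\le CL^2$. Finally, $s\xi=(1+\Delta^{1/2})^{-1}y\xi$, which is the identity $y\xi=s\xi+\xi s$. ∎
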